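# Exact bounds on the logarithmically averaged risk in extreme value theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a positive extreme value index from i.i.d. observations whose von Mises function approaches its limit at the rate $O(t^\rho)$, for a given $\rho>0$. The distribution is kept fixed, and the normalized risk under a bounded loss, such as zero-one loss, is averaged over the sample sizes with logarithmic weights. The oscillations of the second order term assign to every distribution a set of stationary laws, called its types. We prove that the local minimax risk, among all estimators, equals the largest Pitman risk of a white noise model whose random drift is drawn from one of these types. A single randomized estimator, depending only on $\rho$ and the loss, attains this bound throughout the model. This yields a variational formula for the minimax risk of every submodel defined through types. The bound vanishes for types of zero entropy, even in cases where linear estimators cannot improve on the usual rate. We also obtain confidence intervals whose averaged coverage is guaranteed although no bound on the size of the bias is supplied.

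*AMS subject classifications.* Primary 62G32, 62C20; secondary 62C12, 62G15.

*Key words and phrases.* Calibration, confidence intervals, entropy, extreme value index, Pitman risk, white noise, zero-one loss.

## 1. Introduction

Let $X_1,X_2,\dots$ be i.i.d. with distribution function (d.f.) $F$, and fix $\rho>0$. For $A>0$, denote by $\mathscr F_A$ the set of all d.f.'s such that

$$F^{-1}(1-t)=ct^{-\gamma}\exp\Big(\int_t^1\frac{\eta(s)}s\,ds\Big),\qquad |\eta(t)|\le At^\rho,\quad t\in(0,1),\tag{1.1}$$

for some $c>0$ and some extreme value index $\gamma=\gamma(F)>0$. Put $\mathscr F:=\bigcup_A\mathscr F_A$. By the results of Hall and Welsh (1984) and Drees (1998), the best uniform rate for estimators of $\gamma$ in such models is

$$d_n:=n^{-\rho/(2\rho+1)}.$$

Drees (2001) asked by how much the known estimators can be improved. He showed that local experiments around a Pareto distribution converge to a white noise model. From this he obtained two bounds on the minimax risk under zero-one loss, an upper one from affine estimators and a lower one from one-dimensional submodels. At the usual confidence levels they are close to each other and to the risk of the Hill estimator. Later work gave nonasymptotic lower bounds [Novak (2014)] and data-driven thresholds that are rate optimal up to iterated logarithms [Carpentier and Kim (2015), Boucheron and Thomas (2015), Lederer, Sabourin and Taheri (2025)].

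In these lower bounds the least favorable distribution changes with $n$. For a fixed distribution matters can be quite different [cf. Brown, Low and Zhao (1997)]. If $\eta(t)\sim At^\rho$, the bias can be estimated and the rate $d_n$ can be beaten [Peng (1998), Feuerverger and Hall (1999)]. Thus one part of the literature finds the Hill estimator almost optimal, while another improves on it by an order of magnitude. Neither tells us what can be achieved at a general member of $\mathscr F$, or which feature of $F$ decides this.

We answer this question for the following criterion. A *loss* is an even function $\ell:\mathbb R\to[0,1]$ that is nondecreasing on $[0,\infty)$. For a sequence $T=(T_n)$ of possibly randomized estimators, let

$$r_n(T,F):=E_F\,\ell\Big(\frac{T_n-\gamma(F)}{d_n}\Big),\qquad \bar r(T,F):=\limsup_{N\to\infty}\operatorname{Av}_N r_n(T,F),$$

where $\operatorname{Av}_N a_n:=(\log N)^{-1}\sum_{n\le N}a_n/n$. This average gives the same weight to every order of magnitude of the sample size.

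In Section 2 we associate with each $F\in\mathscr F$ a nonempty compact set $\mathscr M(F)$ of laws of stationary processes. These *types* record how often each pattern occurs in $\eta(t)/t^\rho$ on a logarithmic scale. In Section 3 we define $R(\gamma,\mu)$, the best equivariant risk in Drees's white noise model when the nuisance drift is drawn from $\mu$. Our main result is that

$$R(F):=\max_{\mu\in\mathscr M(F)}R(\gamma(F),\mu)\tag{1.2}$$

is the exact efficiency bound at $F$, in two senses.

* For every estimator sequence, the supremum of $\bar r$ over the d.f.'s whose index is close to $\gamma(F)$ and whose types belong to $\mathscr M(F)$ is at least $R(F)$ (Theorem 4.1).
* There is one estimator sequence $\hat\gamma$, depending only on $\rho$ and $\ell$, such that $\bar r(\hat\gamma,F)\le R(F)$ for every $F\in\mathscr F$ (Theorem 4.2).

So ignorance of the second order behavior of $F$, beyond the exponent $\rho$, costs nothing under this criterion. No smoothness, monotonicity or regular variation of $\eta$ is assumed, and the competing estimators are arbitrary. In particular, the minimax value of $\bar r$ over the model (1.1), with $\gamma$ in an open interval, is the supremum of $R(\gamma,\mu)$ over these $\gamma$ and all stationary laws bounded by $A$ (Corollary 4.1).

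Under zero-one loss this supremum is positive, and we compute its exponential order at high confidence levels (Theorem 3.1). On the other hand, $R(\gamma,\mu)=0$ if $\mu$ has zero entropy (Theorem 3.2). Classical bias reduction corresponds to the case where $\mu$ is a point mass. Example 3.1 gives a distribution for which the rate $d_n$ can be beaten, but not by any fixed linear combination of local slopes of the Pareto quantile plot.

Confidence intervals that are uniformly valid for each sample size must allow for the worst possible bias [Low (1997), Sasaki and Wang (2024)]. Zhou (2026) avoids a bias bound by assuming that the leading second order term is a power. Theorem 4.3 shows that, for averaged coverage, neither the constant $A$ nor such an assumption is needed.

The scope of these results is as follows. The exponent $\rho$, which fixes the precision $d_n$, is given. The upper bounds concern averages over $n$, and we do not determine the minimax risk for a single sample size. Our procedure shows what is attainable, but it is not designed for computation.

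Several ideas are borrowed. Cumulative risks were used to control superefficiency by Barron and Hengartner (1998). Types are analogous to the scenery distributions of fractal geometry [Furstenberg (2008)]. Competing with the Bayes rule for an empirical prior goes back to Robbins (1951) and, for stationary signals, underlies universal denoising [Weissman et al. (2005)]. Here, however, there is only one sample and one parameter, and the parallel problems are supplied by the smaller sample sizes, somewhat as in Hall's (1990) bootstrap. Our estimator uses defensive forecasting [Kakade and Foster (2004), Vovk, Takemura and Shafer (2005)], modified for an outcome that is never observed. The passage from calibration to optimality under many losses follows the reasoning of Gopalan et al. (2023).

The proofs are given in Section 5.

## 2. Types and weak convergence of local statistics

For $F\in\mathscr F_A$ define the *profile*

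$$z_F(x):=e^{\rho x}\eta(e^{-x})\quad(x>0),\qquad z_F(x):=0\quad(x\le0).$$

Then

$$G(x):=\log F^{-1}(1-e^{-x})=\log c+\int_0^x\big(\gamma+e^{-\rho y}z_F(y)\big)\,dy.\tag{2.1}$$

The profile belongs to $\mathscr Z_A:=\{z\in L_\infty(\mathbb R):\|z\|_\infty\le A\}$, which is compact and metrizable in the weak\* topology. The shift $S_tz:=z(t+\cdot)$ is jointly continuous in $(t,z)$. Let $\mathscr M_A$ be the weakly compact set of shift invariant probability measures on $\mathscr Z_A$, and put

$$\mu_{F,x}:=\frac1x\int_0^x\delta_{S_tz_F}\,dt.$$

A *type* of $F$ is a weak limit point of $\mu_{F,x}$ as $x\to\infty$. The set $\mathscr M(F)$ of all types of $F$ is a nonempty compact subset of $\mathscr M_A$.

If $\eta(t)\sim At^\rho$, the only type is the point mass at the constant function $A$. If $\eta(t)=o(t^\rho)$, it is the point mass at $0$. If the profile is periodic on $(0,\infty)$, the type is the law of that periodic function with a uniformly distributed phase. Unlike the constant $A$ in (1.1), which describes a model, the types describe the distribution itself.

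Put $x_n:=(\log n)/(2\rho+1)$, so that

$$d_n=e^{-\rho x_n},\qquad nd_n^2e^{-x_n}=1.\tag{2.2}$$

Let $k_n(u):=\min(n-1,\lfloor d_n^{-2}e^{-u}\rfloor)$. For a bounded interval $I=[u,v)$, consider the local slope of the Pareto quantile plot and its normalized error,

$$\hat g_n(I):=\frac1{|I|}\log\frac{X_{n-k_n(v):n}}{X_{n-k_n(u):n}},\qquad Y_n(I):=\frac{\hat g_n(I)-\gamma}{d_n}.$$

The limiting counterpart of $Y_n(I)$ is

$$Y(I):=m_I(Z)+\frac\gamma{|I|}\int_Ie^{u/2}\,dW(u),\qquad m_I(z):=\frac1{|I|}\int_Ie^{-\rho u}z(u)\,du.\tag{2.3}$$

Here $W$ is a two-sided Brownian motion, and $Z$ is independent of $W$ with law $\mu$. We write $E_{\gamma,\mu}$ for the corresponding expectation. Let $\mathscr I$ be the countable set of intervals $[u,v)$ with rational endpoints, and let $I_0:=[0,1)$.

**PROPOSITION 2.1.** *Let $F_N\in\mathscr F_A$. Suppose that $\gamma(F_N)\to\gamma>0$ and $\mu_{F_N,x_N}\to\mu$ along some sequence $N\to\infty$. Then $\mu\in\mathscr M_A$ and, along this sequence,*

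$$\operatorname{Av}_NE_{F_N}f\big((Y_n(I))_{I\in\mathscr I}\big)\longrightarrow E_{\gamma,\mu}f\big((Y(I))_{I\in\mathscr I}\big)$$

*for all bounded continuous $f$ on $\mathbb R^{\mathscr I}$. Moreover, for every $\bar\gamma<\infty$, $E_F|Y_n(I_0)|$ is bounded uniformly in $n$ and in $F\in\mathscr F_A$ with $\gamma(F)\le\bar\gamma$.*

## 3. Risk bounds in the white noise model with random drift

Suppose that $\theta+Y(I)$ is observed for all bounded intervals $I$, with $\theta\in\mathbb R$ unknown. This amounts to observing the drift $\theta+e^{-\rho u}Z(u)$ in the noise $\gamma e^{u/2}dW(u)$. The substitution $s=e^{-u}$ gives the model of Drees (2001), with local parameter $\theta+s^\rho Z(-\log s)$. Now, however, this function is random and in general not square integrable.

Call a Borel function $\psi:\mathbb R^p\to\mathbb R$ *equivariant* if $\psi(y+\theta\mathbf 1)=\psi(y)+\theta$ for all $y$ and $\theta$. The *Pitman risk* is

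$$R(\gamma,\mu):=\inf E_{\gamma,\mu}\,\ell\big(\psi(Y(I_1),\dots,Y(I_p))\big),\tag{3.1}$$

where the infimum runs over all finite families of disjoint bounded intervals and all equivariant $\psi$. For the zero-one loss $\ell(x)=1\{|x|>a\}$ we write $R_a(\gamma,\mu)$, and $R_a(F)$ for the corresponding quantity (1.2).

Let $\bar{\mathbb R}:=[-\infty,\infty]$ and $D:=(Y(I)-Y(I_0))_{I\in\mathscr I}$. For $L\in\mathbb N$ put

$$\ell_L(x):=\sup_y\big(\ell(y)-L|x-y|\big).$$

Each $\ell_L$ is a Lipschitz loss that majorizes $\ell$ and extends continuously to $\bar{\mathbb R}$. The sequence $(\ell_L)$ is nonincreasing, and it converges to $\ell$ outside a countable set.

**LEMMA 3.1.** *With $b$ ranging over the continuous real functions on $\bar{\mathbb R}^{\mathscr I}$,*

$$R(\gamma,\mu)=\inf_{L,b}E_{\gamma,\mu}\,\ell_L\big(Y(I_0)+b(D)\big).$$

*In particular, $R$ is upper semicontinuous on $(0,\infty)\times\mathscr M_A$, and the maximum in (1.2) is attained.*

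The following types make estimation difficult. Let $\delta>0$, let $\tau$ be uniform on $[0,\delta)$, and let $\varepsilon_j$, $j\in\mathbb Z$, be i.i.d. uniform on $[-1,1]$ and independent of $\tau$. Denote by $\mu_\delta\in\mathscr M_A$ the law of the process $Z$ given by

$$e^{-\rho u}Z(u)=c_j\varepsilon_j\quad\text{on }[j\delta-\tau,(j+1)\delta-\tau),\qquad c_j:=Ae^{-\rho((j+1)\delta-\tau)}.\tag{3.2}$$

**THEOREM 3.1.** *For all $a,\gamma,\delta>0$ we have $R_a(\gamma,\mu_\delta)>0$. Furthermore,*

$$\lim_{a\to\infty}a^{-(2+1/\rho)}\log\max_{\mu\in\mathscr M_A}R_a(\gamma,\mu)=-\frac{\rho^2}{(\rho+1)(2\rho+1)\gamma^2A^{1/\rho}}.$$

The proof shows that this exponent is attained by a linear rule with the kernel used by Drees (2001). At particular types, nonlinear rules can do far better. Let $H(\mu)$ be the Kolmogorov–Sinai entropy of $S_1$ under $\mu$, in natural units.

**THEOREM 3.2.** *There is a constant $C_\rho$ such that, for all $a,\gamma>0$, $\mu\in\mathscr M_A$ and $M\in\mathbb N$ with $Ae^{-\rho M}\le a/3$,*

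$$R_a(\gamma,\mu)\le 2M\,H(\mu)+C_\rho\,\frac\gamma a\,e^{-M/2}.$$

*In particular, $H(\mu)=0$ implies $R_a(\gamma,\mu)=0$ for all $a>0$.*

**EXAMPLE 3.1.** Let $0<A\le\gamma$, and write $\{\cdot\}$ for the fractional part. Consider the piecewise Pareto d.f. $F^*$ with $c=1$ and

$$\eta(e^{-x})=Ae^{-\rho(j+1)}\big(2\{\sqrt2\,j^2\}-1\big),\qquad j\le x<j+1,\quad j=0,1,\dots.$$

By Weyl's theorem, $(\sqrt2j^2,2\sqrt2j)$ is equidistributed modulo one. Hence $F^*$ has a single type $\mu^*$. It is given by (3.2) with $\delta=1$, but with

$$\varepsilon_j=2\{V+jV'+\sqrt2j^2\}-1,$$

where $V,V',\tau$ are independent and uniform on $[0,1)$. This sequence is generated by a skew shift of the torus, which has zero entropy. Thus $H(\mu^*)=0$, and $R_a(F^*)=0$ for every $a$.

These $\varepsilon_j$ are uniform on $[-1,1]$ and pairwise independent. So $\mu^*$ and $\mu_1$ have the same second moments. Consider a linear estimator $\sum_{j=1}^pw_j\hat g_n(I_j)$ with $I_j\in\mathscr I$ and $\sum w_j=1$; such estimators are discrete versions of the kernel estimators of Csörgő, Deheuvels and Mason (1985). By Proposition 2.1, the averaged limit law of its normalized error under $F^*$ has second moment

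$$E_{\gamma,\mu^*}\Big(\sum w_jY(I_j)\Big)^2=E_{\gamma,\mu_1}\Big(\sum w_jY(I_j)\Big)^2\ge R_1(\gamma,\mu_1)>0.$$

This lower bound depends neither on the weights nor on the intervals. The example also shows that the covariance of a type does not determine its Pitman risk.

## 4. Exact risk bounds for the extreme value index

We begin with the lower bound. It rests on one prior that serves for all sample sizes, and it applies also to estimators that know the type.

**THEOREM 4.1.** *Let $\mu\in\mathscr M_A$ and $0<\gamma_0<\gamma'<\gamma''$. There is a random d.f. $F\in\mathscr F_A$ with $c=1$, $\gamma(F)\in[\gamma',\gamma'']$ and $\mathscr M(F)=\{\mu\}$ almost surely, such that for every loss and every estimator sequence $T$,*

$$\bar r(T,F)\ge R(\gamma_0,\mu)\qquad\text{almost surely}.$$

Local asymptotic normality does not suffice here. The body of the distribution is observed with very high precision, and under a stationary prior its fine structure may carry information about the tail. We therefore add to the profile a perturbation that vanishes at infinity. It leaves the type unchanged, yet it dominates the sampling noise in the body.

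For the upper bound, take the pilot estimator $\tilde\gamma_n:=\hat g_n(I_0)$ and put

$$\vartheta_n:=\frac{\gamma-\tilde\gamma_n}{d_n}=-Y_n(I_0),\qquad D_n:=\Big(\frac{\hat g_n(I)-\tilde\gamma_n}{d_n}\Big)_{I\in\mathscr I}.$$

The vector $D_n$ is observable. We construct a data-dependent law $\pi_n$ that behaves on average like a conditional law of $\vartheta_n$.

Let $\mathscr P$ be the space of probability measures on $\bar{\mathbb R}$. The product $\mathscr K:=\mathscr P\times\bar{\mathbb R}^{\mathscr I}\times\bar{\mathbb R}$ is compact and metrizable. For $f\in C(\mathscr K)$ define $f^\circ\in C(\mathscr K)$ by

$$f^\circ(\pi,D,\vartheta):=f(\pi,D,\vartheta)-\int f(\pi,D,y)\,\pi(dy).$$

By the Stone–Weierstrass theorem there are $e_1,e_2,\ldots\in C(\mathscr K)$ with dense linear span such that $|e_j|\le2^{-j}$ and $e_j$ is $2^{-j}$-Lipschitz in $\vartheta\in\mathbb R$. Then $\Lambda:=(e_j^\circ)_{j\ge1}$ is a continuous map into the Hilbert space of square summable sequences. It satisfies $\|\Lambda\|\le2$ and is $1$-Lipschitz in $\vartheta$.

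Fix a dense sequence in $\mathscr P$ consisting of laws with finite support in $\mathbb R$. Statistics with index $m$ are always computed from $X_1,\dots,X_m$. Recursively, put

$$\hat\Sigma_n:=\sum_{m<n}\frac1m\,\Lambda\Big(\pi_m,D_m,\frac{\tilde\gamma_n-\tilde\gamma_m}{d_m}\Big),$$

and let $\pi_n$ be the first member of the dense sequence that satisfies

$$\max_{\vartheta\in\bar{\mathbb R}}\big\langle\hat\Sigma_n,\Lambda(\pi_n,D_n,\vartheta)\big\rangle\le1.\tag{4.1}$$

**PROPOSITION 4.1.** *The laws $\pi_n$ are well defined, and for all $A,\bar\gamma<\infty$ the following convergences hold uniformly in $F\in\mathscr F_A$ with $\gamma(F)\le\bar\gamma$.*

(i) *For every $f\in C(\mathscr K)$, $\operatorname{Av}_NE_Ff^\circ(\pi_n,D_n,\vartheta_n)\to0$.*

(ii) *For every sequence $f_1,f_2,\ldots\in C(\mathscr K)$ there are integers $L(n)\uparrow\infty$, not depending on $F$, $A$ or $\bar\gamma$, such that $\operatorname{Av}_NE_Ff_{L(n)}^\circ(\pi_n,D_n,\vartheta_n)\to0$.*

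The construction of $\pi_n$ does not involve the loss. Our estimator is an approximate Bayes rule with respect to $\pi_n$. For each $L$, the open sets

$$\Big\{\pi:\int\ell_L(b-y)\,\pi(dy)<\min_{|b'|\le L}\int\ell_L(b'-y)\,\pi(dy)+\frac1L\Big\},\qquad|b|\le L,$$

cover $\mathscr P$. Choose a finite subcover, indexed by points $b_{L,k}$, and a subordinate continuous partition of unity $(w_{L,k})_k$. Let $L(n)$ be the sequence that Proposition 4.1(ii) assigns to

$$f_L(\pi,D,\vartheta):=\sum_kw_{L,k}(\pi)\,\ell_L(b_{L,k}-\vartheta).\tag{4.2}$$

Define

$$\hat\gamma_n:=\tilde\gamma_n+d_nb_{L(n),k}\qquad\text{with probability }w_{L(n),k}(\pi_n).$$

**THEOREM 4.2.** *For every loss and every $F\in\mathscr F$,*

$$\bar r(\hat\gamma,F)\le R(F).$$

*Moreover, for every $A>0$ and every compact interval $J\subset(0,\infty)$,*

$$\limsup_{N\to\infty}\ \sup_{F\in\mathscr F_A,\ \gamma(F)\in J}\operatorname{Av}_Nr_n(\hat\gamma,F)\le\max_{\gamma\in J,\ \mu\in\mathscr M_A}R(\gamma,\mu).$$

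**COROLLARY 4.1.** *Let $J\subset(0,\infty)$ be an open interval, let $\emptyset\ne\mathscr M\subset\mathscr M_A$, and put*

$$\mathscr G:=\{F\in\mathscr F_A:\ \gamma(F)\in J,\ \mathscr M(F)\subset\mathscr M\}.$$

*Then, for every loss,*

$$\inf_T\sup_{F\in\mathscr G}\bar r(T,F)=\sup_{F\in\mathscr G}\bar r(\hat\gamma,F)=\sup_{\gamma\in J,\ \mu\in\mathscr M}R(\gamma,\mu).\tag{4.3}$$

*If $\mathscr M=\mathscr M(F_0)$ for some $F_0\in\mathscr F_A$, and $J$ runs through neighborhoods shrinking to $\gamma(F_0)$, then this value converges to $R(F_0)$.*

Thus the same estimator is exactly minimax in all these models. The choice $\mathscr M=\mathscr M_A$ gives the full model (1.1) with $\gamma\in J$. For confidence intervals of fixed length, (4.3) settles which lengths are possible. Intervals $[T_n-ad_n,T_n+ad_n]$ with asymptotic averaged coverage at least $1-\alpha$ at every $F\in\mathscr G$ exist if and only if $\sup_{J\times\mathscr M}R_a\le\alpha$.

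For the loss $\min(1,|x|)$ we have $R\le a+R_a$ for all $a>0$. By Theorem 3.2, the estimator for this loss therefore satisfies

$$\operatorname{Av}_NP_F\{|\hat\gamma_n-\gamma|>ad_n\}\longrightarrow0\qquad\text{for all }a>0$$

whenever all types of $F$ have zero entropy. This covers the d.f. $F^*$ of Example 3.1.

The laws $\pi_n$ also yield confidence intervals of random length. Given $\alpha\in(0,1)$, let

$$q_n^-:=\max\{y:\pi_n(-\infty,y)\le\alpha/2\},\qquad q_n^+:=\min\{y:\pi_n(y,\infty)\le\alpha/2\}.$$

**THEOREM 4.3.** *There are constants $\epsilon_n\to0$, depending only on $\rho$ and $\alpha$, such that the intervals $C_n:=\tilde\gamma_n+d_n[q_n^--\epsilon_n,\,q_n^++\epsilon_n]$ satisfy*

$$\liminf_{N\to\infty}\ \inf_{F\in\mathscr F_A,\ \gamma(F)\le\bar\gamma}\operatorname{Av}_NP_F\{\gamma(F)\in C_n\}\ge1-\alpha$$

*for all $A,\bar\gamma<\infty$. For all $F\in\mathscr F$ and $a>0$,*

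$$\limsup_{N\to\infty}\operatorname{Av}_NP_F\{|C_n|>3ad_n\}\le\frac2\alpha R_a(F).$$

In this averaged sense, the length is $O_P(d_n)$ for every $F\in\mathscr F$, by Theorem 3.1. It is $o_P(d_n)$ whenever $R_a(F)=0$ for all $a$.

**REMARK.** For continuous losses, the statements about $\bar r$ carry over to extreme quantiles. Let $p_n$ satisfy $\omega_n:=\log(1/p_n)-x_n\to\infty$, which holds for instance if $p_n\le1/n$. By (2.1) and (5.1) below,

$$\log F^{-1}(1-p_n)=\log X_{n-k_n(0):n}+\gamma\omega_n+O_P(d_n).$$

The relation $Q_n=X_{n-k_n(0):n}\exp(\omega_nT_n)$ is a bijection between positive quantile estimators and estimators of $\gamma$. Under it,

$$\frac1{\omega_nd_n}\log\frac{Q_n}{F^{-1}(1-p_n)}=\frac{T_n-\gamma}{d_n}+o_P(1).$$

Since a continuous loss is uniformly continuous, the two normalized errors have the same asymptotic averaged risk.

## 5. Proofs

Throughout, $C$ denotes a constant that may change from line to line, and $\Phi$ is the standard normal d.f.

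**PROOF OF PROPOSITION 2.1.** Shifting $\mu_{F,x}$ by $t$ changes it by at most $|t|/x$ in variational distance. Hence $\mu$ is shift invariant.

Write $\log X_i=G(E_i)$ with i.i.d. standard exponential $E_i$, and put

$$\hat x_n(u):=E_{n-k_n(u):n},\qquad W_n(u):=\frac{\hat x_n(u)-x_n-u}{d_n}.$$

By Rényi's representation, $(E_{n-k:n})_k$ is distributed like $(\sum_{j=k+1}^nE_j/j)_k$. In view of (2.2), $\hat x_n(u)$ has mean $x_n+u+O(d_n^2)$ and variance $(1+o(1))d_n^2e^u$. Thus $W_n(u)$ is bounded in $L_2$ for each $u$. By Lyapunov's theorem, the increments $W_n(v)-W_n(u)$ converge jointly to $\int_u^ve^{y/2}dW(y)$.

If $x_n+u\ge0$, then (2.1) gives

$$\big|G(\hat x_n(u))-G(x_n+u)-\gamma d_nW_n(u)\big|\le Ad_n|W_n(u)|\,e^{-\rho\min(\hat x_n(u),\,x_n+u)}.\tag{5.1}$$

Taking $u=0$ and $u=1$ yields the bound on $E_F|Y_n(I_0)|$. For $I=[u,v)$ we also obtain, uniformly in $F\in\mathscr F_A$,

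$$Y_n(I)=m_I(S_{x_n}z_F)+\gamma(F)\,\frac{W_n(v)-W_n(u)}{|I|}+o_P(1).$$

It suffices to consider bounded Lipschitz functions $f$ of finitely many coordinates. For these,

$$E_Ff(Y_n)=\Psi(\gamma(F),S_{x_n}z_F)+o(1)$$

uniformly in $F\in\mathscr F_A$ with $\gamma(F)\le\bar\gamma$, where $\Psi(\gamma,z)$ is the expectation of $f(Y)$ given $Z=z$. The function $\Psi$ is continuous, and $x_{n+1}-x_n\sim1/((2\rho+1)n)$. By compactness of $\mathscr Z_A$ and joint continuity of the shift,

$$\operatorname{Av}_N\Psi(\gamma(F_N),S_{x_n}z_{F_N})-\int\Psi(\gamma,z)\,\mu_{F_N,x_N}(dz)\longrightarrow0.$$

The assertion follows. □

**PROOF OF LEMMA 3.1.** Every $b$ is a uniform limit of continuous functions of finitely many coordinates. For such a function, $Y(I_0)+b(D)$ is an equivariant function of finitely many $Y(I)$, and the intervals can be made disjoint by refinement. Since $\ell\le\ell_L$, this proves "$\le$".

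Conversely, let $\xi:=\psi(Y(I_1),\dots,Y(I_p))$ be as in (3.1). The vector $(Y(I_j))_j$ has a Lebesgue density. By equivariance and Fubini's theorem, so has $\xi$. Hence $E\ell_L(\xi)\to E\ell(\xi)$. Next,

$$\xi-Y(I_0)=\psi\big((Y(I_j)-Y(I_0))_j\big)$$

is a measurable function of $D$, because $Y(I)$ is continuous in the endpoints of $I$. It is therefore a limit in probability of variables $b(D)$ with continuous $b$. This proves "$\ge$".

Each expectation in the lemma is continuous in $(\gamma,\mu)$, so their infimum is upper semicontinuous. □

**PROOF OF THEOREM 3.1.** By stationarity, $(e^{\rho t}Y(I+t))_I$ has the law (2.3) with $\gamma$ replaced by $\gamma e^{(\rho+1/2)t}$. Hence

$$R_a(\gamma,\mu)=R_1\big(\gamma a^{-1-1/(2\rho)},\mu\big).\tag{5.2}$$

In this proof $\|\cdot\|$ is the norm of $L_2(\mathbb R,e^{-u}du)$. Let $h(u):=(1-Ae^{-\rho u})_+$, so that

$$\|h\|^2=\frac{2\rho^2A^{-1/\rho}}{(\rho+1)(2\rho+1)}.$$

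Put $\beta:=\int h(u)e^{-u}du$. Integrating the observed process against $h(u)e^{-u}/\beta$ gives an equivariant linear rule. Given $Z$, its error is normal with standard deviation $\gamma\|h\|/\beta$, and its mean is at most $1-\|h\|^2/\beta$ in absolute value. Approximating the weight by step functions with integral one, we get

$$R_1(\gamma,\mu)\le2\Phi(-\|h\|/\gamma),\qquad\mu\in\mathscr M_A.\tag{5.3}$$

For the lower bound fix $\epsilon>0$ and put $\theta:=1+\epsilon$. We couple two drifts generated by $\mu_\delta$, with location parameters $\theta$ and $-\theta$, using the same $\tau$. Their values on the $j$th cell are uniform on $\pm\theta+[-c_j,c_j]$. Independently over $j$, couple these values maximally if $c_j>\theta$, and take them independent otherwise.

Let $\Omega$ be the event that the two values agree whenever $c_j>\theta$, and differ by at most $2(\theta-c_j+\epsilon)$ whenever $c_j\le\theta$. Given $\tau$, the first requirement has probability $\prod_{c_j>\theta}(1-\theta/c_j)>0$. The second has positive probability for each $j$, and it is automatic once $c_j\le\epsilon/2$. Hence $P(\Omega)>0$, and this number does not depend on $\gamma$.

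On $\Omega$, half the absolute difference of the drifts is bounded by

$$\bar h(u):=(1+2\epsilon-Ae^{-\rho(u+\delta)})_+.$$

By the Neyman–Pearson lemma, the error probabilities of any test between two such drifts add up to at least $2\Phi(-\|\bar h\|/\gamma)$. Apply this to the sign of an equivariant rule with error $\xi$. We obtain

$$P\{|\xi|>1\}\ge P\{\xi-\theta>0\}+P\{\xi+\theta\le0\}\ge2P(\Omega)\,\Phi(-\|\bar h\|/\gamma).$$

Together with (5.2), this proves the first assertion. Letting $\gamma\to0$ and then $\epsilon,\delta\to0$, and using (5.3), we find

$$\lim_{\gamma\to0}\gamma^2\log\max_{\mu\in\mathscr M_A} R_1(\gamma,\mu)=-\|h\|^2/2.$$

By (5.2), this is the second assertion. □

**PROOF OF THEOREM 3.2.** For $j\in\mathbb Z$ write $m_j:=m_{[j,j+1)}(Z)$ and $y_j:=Y([j,j+1))$, and put

$$\zeta_j:=e^{\rho j}(m_j-m_{j+1}),\qquad\hat\zeta_j:=e^{\rho j}(y_j-y_{j+1}).$$

Then $\zeta_j=\zeta_0(S_jZ)$ is a bounded stationary sequence, $E|\hat\zeta_j-\zeta_j|\le C\gamma e^{(\rho+1/2)j}$, and

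$$m_{-M}=\sum_{j=-M}^{M-1}e^{-\rho j}\zeta_j+m_M,\qquad|m_M|\le a/3.\tag{5.4}$$

Let $\epsilon:=(a/3)(1-e^{-\rho})e^{-\rho M}$ and $q(y):=\epsilon\lfloor y/\epsilon+s\rfloor$ with $s\in[0,1)$, so that $|q(y)-y|\le\epsilon$. If $s$ is uniformly distributed, then $q(y)\ne q(y')$ has probability at most $|y-y'|/\epsilon$. We can therefore fix $s$ such that

$$\sum_{j<-M}P\{q(\hat\zeta_j)\ne q(\zeta_j)\}\le C\gamma e^{-(\rho+1/2)M}/\epsilon\le C\,\frac\gamma a\,e^{-M/2},\tag{5.5}$$

with $C$ depending only on $\rho$.

The sequence $q(\zeta_j)$ takes finitely many values, and its entropy rate is at most $H(\mu)$. Consider the conditional entropy of $(q(\zeta_j))_{-M\le j<M}$ given $(q(\zeta_j))_{-M-p\le j<-M}$. As $p\to\infty$, it converges to a limit not exceeding $2MH(\mu)$. The error probability of the maximum a posteriori predictor is bounded by this conditional entropy, since $1-\max_ip_i\le-\sum_ip_i\log p_i$ for every probability vector $(p_i)$.

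Apply this predictor to $(q(\hat\zeta_j))_{-M-p\le j<-M}$, and call the result $(\hat q_j)_{-M\le j<M}$. The rule

$$\xi:=y_{-M}-\sum_{j=-M}^{M-1}e^{-\rho j}\hat q_j$$

is equivariant. If all $\hat q_j=q(\zeta_j)$, then (5.4) gives $|\xi|\le|y_{-M}-m_{-M}|+2a/3$. By Markov's inequality,

$$P\{|y_{-M}-m_{-M}|>a/3\}\le C\gamma e^{-M/2}/a.$$

Adding this bound, (5.5) and the prediction error, and letting $p\to\infty$, completes the proof. □

**PROOF OF THEOREM 4.1.**

*Step 1: the prior.* Split each block $B_i:=[(i-1)^2,i^2)$, $i\ge1$, into cells $I$ of length $1/i$, with right endpoints $x_I$. Choose $i_0\ge2$ such that $Ae^{-\rho(i_0-1)^2}\le\gamma_0/4$. Put $\epsilon:=\min(A,\gamma_0/4)$ and

$$\lambda_i:=(1-1/i)\,e^{-\rho/i}\,1\{i\ge i_0\}.$$

Let $\gamma$ be uniform on $[\gamma',\gamma'']$, let $Z_i$ have law $\mu$, and let $U_I$ be uniform on $[-1,1]$, all independent. For a cell $I\subset B_i$ define

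$$v_I:=\lambda_im_I(Z_i),\qquad s_I:=\frac\epsilon i\,e^{-\rho x_I},\qquad g_I:=\gamma+v_I+s_IU_I.$$

Let $g:=g_I$ on $I$. Then $g\ge\gamma_0/2$, so $G(x):=\int_0^xg$ defines a d.f. $F$ through (2.1). On $B_i$ we have $|z_F|\le\lambda_ie^{\rho/i}A+\epsilon/i\le A$. Hence $F\in\mathscr F_A$ and $\gamma(F)=\gamma=\lim_{x\to\infty}g(x)$.

To determine the types, let $\bar Z:=Z_i$ on $B_i$. On each cell, $z_F$ differs from the cell average of $\bar Z$ by an amount that tends to zero uniformly as $i\to\infty$. Therefore

$$\int\varphi(u)(z_F-\bar Z)(t+u)\,du\longrightarrow0\qquad(t\to\infty)$$

for each continuous $\varphi$ with compact support. Let $f(z)$ be a continuous function of finitely many integrals $\int\varphi z$. Then

$$\int_{B_i}f(S_tz_F)\,dt=\int_{B_i}f(S_tZ_i)\,dt+o(i).$$

The integrals on the right are independent, with means $|B_i|\int f\,d\mu$ and variances $O(i^2)$. Kolmogorov's strong law, with norming $i^2$, gives $\int f\,d\mu_{F,x}\to\int f\,d\mu$ almost surely. A countable family of such $f$ is dense in $C(\mathscr Z_A)$. Thus $\mathscr M(F)=\{\mu\}$ almost surely.

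*Step 2: localization.* Given $n$, let $i$ be such that $x_n\in B_i$, and put

$$M:=\sqrt i,\qquad t:=\lfloor x_n-M\rfloor,\qquad t':=\lceil x_n+(2\rho+1)M\rceil.$$

Call $n$ *good* if $[t,t')\subset B_i$. This excludes a portion of length $O(\sqrt i)$ from each block, so $\operatorname{Av}_N1\{n\text{ is good}\}\to1$. In Steps 2–5, $n$ tends to infinity through good values. Note that $i=n^{o(1)}$ and $e^M=n^{o(1)}$.

We call a cell *old* if it lies in an earlier block, *low* if it lies in $B_i$ to the left of $t$, and *central* if it lies in $[t,t')$. There are $O(iM)$ central cells. Let $g^{\rm old}$ be the vector of the old values $g_I$, and let $\gamma_*$ be the value of $g$ on the cell that ends at $t$. Then

$$|\gamma_*-\gamma|+\sup_{x\ge t}|g(x)-\gamma_*|\le\Delta:=Cd_ne^{\rho M}.$$

The hazard rate of $\log X_1$ at $G(x)$ is $1/g(x)$. Define a second d.f. $F'$ by prescribing the hazard rate of $\log X_1$ as follows:

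* below $G(t)$ it is the same as under $F$;
* on $I':=G(t)+\gamma_*(I-t)$ it is $1/g_I$, for each central cell $I$;
* to the right of all the $I'$ it is $1/\gamma_*$.

On $[t,t']$ we have $|G(x)-G(t)-\gamma_*(x-t)|\le CM\Delta$. So the two hazard rates can differ at $G(x)$ only if $x\ge t'$, or if $x\ge t$ lies within $CM\Delta$ of an endpoint of a central cell. Their ratio $r$ (that of $F'$ over that of $F$) is always $1+O(\Delta)$.

The Kullback–Leibler divergence equals $K(F,F')=E_F(r-1-\log r)$, where $r$ is evaluated at $\log X_1$. By (2.2),

$$nK(F,F')\le Cn\Delta^2\big(e^{-t'}+e^{-t}iM^2\Delta\big)\le Ce^{-M}+d_nn^{o(1)}\longrightarrow0.$$

By Pinsker's inequality, the variational distance between samples of size $n$ from $F$ and from $F'$ tends to zero, uniformly over the realizations of the prior.

*Step 3: simulation of the sample.* Fix $\kappa\in(1,(\gamma'/\gamma_0)^2)$. For central $I$ put $\nu_I:=\lceil\kappa n|I|e^{-x_I}\rceil$, so that $\nu_I\ge d_n^{-2}n^{-o(1)}$. Suppose we are given the old and low values $g_I$ and, independently for each central $I$, the average $\bar g_I$ of $\nu_I$ i.i.d. exponential variables with mean $g_I$. Multiplying $\nu_I\bar g_I$ by an independent uniform point of the simplex, we obtain i.i.d. exponential variables $\chi_{I,1},\dots,\chi_{I,\nu_I}$ with mean $g_I$.

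From these data we generate the ordered logarithms of a sample from $F'$, moving from left to right. The intervals $I'$ are known, and so is the hazard rate outside them. If $k$ observations exceed the left endpoint $y$ of $I'$, the next ones are

$$y+\frac{\chi_{I,1}}k,\qquad y+\frac{\chi_{I,1}}k+\frac{\chi_{I,2}}{k-1},\qquad\dots,$$

for as long as they stay in $I'$ and observations remain. By lack of memory, this produces the correct law. A random permutation then gives the unordered sample.

The supply of exponential variables runs out only if some $I'$ receives at least $\nu_I$ observations. Under $F'$ this count is binomial with mean $(1+o(1))\nu_I/\kappa$, uniformly in $I$. By Chebyshev's inequality, the probability of failure is at most $C\sum_I\nu_I^{-1}\to0$.

*Step 4: passage to Gaussian observations.* By Stirling's formula, the standardized gamma law with shape $\nu$ has Kullback–Leibler divergence $O(1/\nu)$ from $\mathscr N(0,1)$. Hence the law of $\bar g_I$ is within $C(\nu_I^{-1/2}+\Delta)$ of $\mathscr N(g_I,\gamma_*^2/\nu_I)$ in variational distance. The sum of these errors over the central cells is $d_nn^{o(1)}\to0$.

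Put $x_n^*:=x_n+\rho^{-1}\log\lambda_i=x_n+o(1)$. For low and central cells define

$$\sigma_I^2:=\frac{d_n^2\gamma_0^2}{|I|^2}\int_Ie^{x-x_n^*}dx=(1+o(1))\,\frac{\gamma_0^2e^{x_I}}{n|I|},$$

and let $N_I$ be further independent standard normal variables. By the choice of $\kappa$, eventually $\sigma_I^2<\gamma_*^2/\nu_I$ for all central cells. So it is enough to be given $g_I+\sigma_IN_I$ for these cells, since the missing noise can be added.

We now replace the exact low values $g_I$ by $g_I+\sigma_IN_I$ as well. Given $\gamma$, $g^{\rm old}$ and $Z_i$, the data belonging to different cells are independent, and each low $g_I$ is uniform on an interval of length $2s_I$. The replacement therefore changes their joint law by at most

$$\sum_{I\text{ low}}\frac{\sigma_I}{2s_I}\le Ci^{3/2}\sum_{I\text{ low}}e^{(\rho+1/2)(x_I-x_n)}\le Ci^{5/2}e^{-(\rho+1/2)M}\longrightarrow0.$$

After this replacement, the terms $s_IU_I$ of the low and central cells are independent additive noise, which the statistician can generate.

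For low and central $I$, put $\xi_I:=(v_I+\sigma_IN_I)/d_n$. Steps 2–4 show that there are randomized functions $\varphi_n$ with

$$\big\|\mathscr L(\gamma,g^{\rm old},T_n)-\mathscr L\big(\gamma,g^{\rm old},\varphi_n(g^{\rm old},\gamma\mathbf 1+d_n\xi)\big)\big\|\longrightarrow0\tag{5.6}$$

in variational distance. The vector $\xi$ is independent of $(\gamma,g^{\rm old})$. Since $\lambda_ie^{-\rho x}/d_n=e^{-\rho(x-x_n^*)}$ and $\mu$ is stationary, $\xi$ has exactly the law of $(Y(I-x_n^*))_I$ under $(\gamma_0,\mu)$.

*Step 5: reduction to equivariant rules.* We use the flat prior argument of Girshick and Savage (1951). Given the $Z_j$, the pair $(\gamma,g^{\rm old})$ has a density proportional to

$$1\{\gamma'\le\gamma\le\gamma''\}\prod_{I\text{ old}}1\{|g_I-\gamma-v_I|\le s_I\}.$$

Fix $K>0$. For $|\theta|\le K$, the variational distance between the laws of $(\gamma+d_n\theta,g^{\rm old})$ and $(\gamma,g^{\rm old})$ is therefore at most

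$$Kd_n\Big(\frac1{\gamma''-\gamma'}+\sum_{I\text{ old}}\frac1{2s_I}\Big)\le CK\big(d_n+i^2e^{-\rho M}\big)\longrightarrow0.$$

In the second law in (5.6) we may thus replace $\gamma$ by $\gamma+d_n\Theta$, where $\Theta$ is uniform on $[-K,K]$ and independent of everything else. Condition on $\gamma$, $g^{\rm old}$ and the randomization in $\varphi_n$. The conditional risk then has the form $E\ell(\phi(\Theta\mathbf 1+\xi)-\Theta)$ for a Borel function $\phi$.

Let $\bar\xi$ be the average of the $\xi_I$ over the cells in $[\lfloor x_n\rfloor,\lfloor x_n\rfloor+1)$, so that $E|\bar\xi|\le C$. With $\Theta':=\Theta+\bar\xi$,

$$\phi(\Theta\mathbf 1+\xi)-\Theta=\phi\big((\Theta'-\bar\xi)\mathbf 1+\xi\big)-\Theta'+\bar\xi.$$

For a fixed value of $\Theta'$, the right-hand side is an equivariant function of $\xi$. The law of $(\Theta',\xi)$ is within $E|\bar\xi|/(2K)$ of the product law of $(\Theta,\xi)$. By (3.1), the conditional risk is at least $R(\gamma_0,\mu)-C/K$.

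*Step 6: conclusion.* An event $\Omega$ that depends on finitely many $g_I$ is eventually determined by $g^{\rm old}$. Since $K$ is arbitrary, Step 5 and (5.6) give

$$\liminf_{n\to\infty,\ n\text{ good}}E\big[1_\Omega\,r_n(T,F)\big]\ge P(\Omega)\,R(\gamma_0,\mu).$$

Because $0\le r_n\le1$, this extends by approximation to all $\Omega\in\sigma(g)$. Averaging over $n$ and applying Fatou's lemma, we obtain

$$E[1_\Omega\,\bar r(T,F)]\ge P(\Omega)\,R(\gamma_0,\mu).$$

Taking $\Omega=\{\bar r(T,F)<R(\gamma_0,\mu)\}$ shows that this event has probability zero. □

**PROOF OF PROPOSITION 4.1.** The function $\varphi(\pi,\vartheta):=\langle\hat\Sigma_n,\Lambda(\pi,D_n,\vartheta)\rangle$ is continuous and satisfies $\int\varphi(\pi,\cdot)\,d\pi=0$. Assign to $\pi$ the set of laws concentrated on the maximizers of $\varphi(\pi,\cdot)$. This correspondence on the compact convex set $\mathscr P$ has nonempty convex values and a closed graph. By the Kakutani–Fan–Glicksberg theorem it has a fixed point, at which $\max_\vartheta\varphi(\pi,\vartheta)=0$. Hence (4.1) holds on a nonempty open subset of $\mathscr P$. So $\pi_n$ is well defined, and it is measurable by construction.

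Put $\Lambda_n:=\Lambda(\pi_n,D_n,\vartheta_n)$ and $\Sigma_n:=\sum_{m\le n}\Lambda_m/m$. Since

$$\frac{\tilde\gamma_n-\tilde\gamma_m}{d_m}=\vartheta_m-\frac{d_n}{d_m}\vartheta_n,$$

the Lipschitz property of $\Lambda$ yields

$$\|\hat\Sigma_n-\Sigma_{n-1}\|\le|\vartheta_n|\sum_{m<n}\frac1m\Big(\frac mn\Big)^{\rho/(2\rho+1)}\le C|\vartheta_n|.$$

By (4.1), $\langle\Sigma_{n-1},\Lambda_n\rangle\le1+C|\vartheta_n|$. Consequently,

$$\|\Sigma_n\|^2\le\|\Sigma_{n-1}\|^2+\frac2n\big(1+C|\vartheta_n|\big)+\frac4{n^2}.$$

The moment bound in Proposition 2.1 now gives

$$E_F\|\Sigma_n\|^2\le C(1+\log n),\tag{5.7}$$

with $C$ depending only on $\rho$, $A$ and $\bar\gamma$.

To prove (ii), choose finitely supported sequences $c_L$ such that $\sup|f_L^\circ-\langle c_L,\Lambda\rangle|\le1/L$. Let $L(n)\uparrow\infty$ so slowly that $\sum_{L\le L(n)}\|c_L\|=o(\sqrt{\log n})$. The indices $n\le N$ with $L(n)=L$ form an interval, over which $\Lambda_n/n$ sums to an increment of $\Sigma$. By (5.7),

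$$E_F\Big|\sum_{n\le N}\frac1n\langle c_{L(n)},\Lambda_n\rangle\Big|\le C\sqrt{1+\log N}\sum_{L\le L(N)}\|c_L\|=o(\log N).$$

Since $\operatorname{Av}_N(1/L(n))\to0$, assertion (ii) follows. Assertion (i) is the special case of a constant sequence. □

**PROOF OF THEOREM 4.2.** Let $F_N$, $\gamma$ and $\mu$ be as in Proposition 2.1, and take expectations under $F_N$. Fix $L$ and a continuous function $b$ on $\bar{\mathbb R}^{\mathscr I}$. Once $L(n)\ge\max(L,\sup|b|)$, the definition (4.2) and the inequality $\ell_{L(n)}\le\ell_L$ imply

$$\int f_{L(n)}(\pi_n,D_n,y)\,\pi_n(dy)\le\int\ell_L(b(D_n)-y)\,\pi_n(dy)+\frac1{L(n)}.$$

We apply in turn Proposition 4.1(ii), this inequality, Proposition 4.1(i) and Proposition 2.1:

$$\begin{aligned}\operatorname{Av}_Nr_n(\hat\gamma,F_N)&\le\operatorname{Av}_NE\,f_{L(n)}(\pi_n,D_n,\vartheta_n)\\&=\operatorname{Av}_NE\int f_{L(n)}(\pi_n,D_n,y)\,\pi_n(dy)+o(1)\\&\le\operatorname{Av}_NE\int\ell_L(b(D_n)-y)\,\pi_n(dy)+o(1)\\&=\operatorname{Av}_NE\,\ell_L(b(D_n)-\vartheta_n)+o(1)\\&\longrightarrow E_{\gamma,\mu}\,\ell_L\big(b(D)+Y(I_0)\big).\end{aligned}\tag{5.8}$$

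By Lemma 3.1, the upper limit of the left-hand side along the given sequence is at most $R(\gamma,\mu)$.

For the first assertion, take $F_N=F$ and a sequence along which the upper limit defining $\bar r$ is attained. Then pass to a subsequence on which $\mu_{F,x_N}$ converges; its limit belongs to $\mathscr M(F)$. For the second assertion, choose $F_N$ within $1/N$ of the supremum and use the compactness of $J$ and $\mathscr Z_A$ in the same way. □

**PROOF OF COROLLARY 4.1.** By Theorem 4.2, the middle term of (4.3) is at most the last one. Given $\gamma_0\in J$ and $\mu\in\mathscr M$, choose $\gamma',\gamma''\in J$ with $\gamma_0<\gamma'<\gamma''$. The random d.f. of Theorem 4.1 lies in $\mathscr G$ almost surely. So the first term is at least $R(\gamma_0,\mu)$, which proves (4.3). The last statement follows from the upper semicontinuity of $R$ and the compactness of $\mathscr M(F_0)$. □

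**PROOF OF THEOREM 4.3.** For $\pi\in\mathscr P$ and real $\vartheta$, let

$$p_L(\pi,\vartheta):=L\int_{\vartheta-1/L}^\vartheta\pi(y,\infty]\,dy\ \ge\ \pi[\vartheta,\infty].$$

This function is jointly continuous. Choose continuous $[0,1]$-valued functions $\chi_L$ and $\varphi_L$ as follows: $\chi_L$ has compact support and equals $1$ on $[-L,L]$, while $\varphi_L$ equals $1$ on $[0,\alpha/2]$ and $0$ on $[\alpha/2+1/L,\infty)$. Then

$$f_L^+(\pi,D,\vartheta):=\chi_L(\vartheta)\,\varphi_L(p_L(\pi,\vartheta)),$$

extended by zero to $\vartheta=\pm\infty$, belongs to $C(\mathscr K)$. Since $\pi\{\vartheta:\pi[\vartheta,\infty]\le s\}\le s$ for all $s\ge0$, we have

$$\int f_L^+(\pi,D,y)\,\pi(dy)\le\frac\alpha2+\frac1L.$$

Moreover, $f_L^+(\pi_n,D_n,\vartheta_n)=1$ if $|\vartheta_n|\le L$ and $\vartheta_n>q_n^++1/L$.

Define $f_L^-$ symmetrically. Apply Proposition 4.1(ii) to the sequence $f_L^++f_L^-$, and put $\epsilon_n:=1/L(n)$ for the resulting integers $L(n)$. Then

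$$\operatorname{Av}_NP_F\{\gamma\notin C_n\}\le\alpha+\operatorname{Av}_NP_F\{|\vartheta_n|>L(n)\}+o(1)=\alpha+o(1),$$

uniformly as claimed, by the moment bound in Proposition 2.1.

For the length, let $\ell(x)=1\{|x|>a\}$, and fix $L$ and $b$ as in Lemma 3.1. If $\pi_n\{y:|b(D_n)-y|>a\}\le\alpha/2$, then $q_n^+-q_n^-\le2a$. For large $n$, Markov's inequality therefore gives

$$P_F\{|C_n|>3ad_n\}\le\frac2\alpha\,E_F\int\ell_L(b(D_n)-y)\,\pi_n(dy).$$

Now use the last three lines of (5.8), Lemma 3.1 and the subsequence argument from the proof of Theorem 4.2. □
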